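# Decidability and Undecidability of Safety Verification with Unconstrained Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safety of a control system is commonly verified by an algebraic certificate that a given set is controlled invariant. This paper studies when such verification is possible for polynomial systems without input constraints. We prove that controlled invariance is undecidable, and in fact $\Pi^1_1$-hard, for a fixed controllable linear system with several inputs. This holds for compact semialgebraic sets. It also holds for unbounded sets with smooth boundary that are defined by one polynomial satisfying the control barrier function inequality. Hence no sound hierarchy of sum-of-squares certificates is complete. We then consider almost invariance, in which the state may leave the set by an arbitrarily small distance over any finite horizon. For compact sets and constant input directions, we give a necessary and sufficient condition for almost invariance, and show that it is decidable for semialgebraic data. Finally, we show that almost invariance of a cube is undecidable for a single input whose vector field is linear in the state.

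## I. Introduction

A safety requirement asks that the state of a system stay in a prescribed region. It is usually met by finding a *controlled invariant* subset of that region, from every point of which some input keeps the state in the subset. Control barrier functions (CBFs) describe such subsets by an inequality $b(x)\ge 0$ and lead to simple safety filters [3]. The guarantee of the filter depends on the set being controlled invariant, and so this property must be verified.

For polynomial systems without input constraints, Clark [1] proposed to verify that there is no boundary point at which the input has no first-order effect on $b$ and the drift decreases $b$. The absence of such points has a Positivstellensatz certificate. The step from this condition to invariance uses Nagumo's theorem, which requires bounded velocities. When the inputs lie in a compact convex semialgebraic set, Nagumo's theorem does make invariance of a compact semialgebraic set decidable. One might therefore expect that a more refined algebraic condition would handle unconstrained inputs.

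In this paper, we show that no such condition exists, even for linear systems. We then identify a notion of invariance that does have an exact test, and determine how far that test extends. Our contributions are as follows.

- For compact sets and constant input directions, we characterize almost invariance by a tangency condition. The condition is decidable for polynomial dynamics and semialgebraic sets (Theorem 3). For smooth boundaries, it reduces to a two-point version of the test in [1] (Theorem 4).
- We prove that exact controlled invariance is $\Pi^1_1$-hard for a fixed controllable multi-input linear system, and $\Pi^1_1$-complete if each input signal must be bounded. This holds for compact semialgebraic sets, and for unbounded smooth sets that pass the test in [1] (Theorem 5).
- We prove that almost invariance of a cube is undecidable for polynomial drift and one input field that is linear in the state (Theorem 6).

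For compact semialgebraic sets, polynomial drift and unconstrained inputs, the results give the following classification.

| Input fields | Controlled invariance | Almost invariance |
|---|---|---|
| Degree $0$ | Undecidable | Decidable |
| Degree at most $d$, for any $d\ge1$ | Undecidable | Undecidable |

Section II reviews related work, and Section III collects background results. Section IV formulates the problem and derives the exact test. Section V proves the undecidability results. Section VI gives examples, and Section VII concludes.

## II. Related Work

Sum-of-squares (SOS) verification of CBFs was developed in [1] and extended to input constraints, semialgebraic sets and unions of CBFs in [2], [5], [6]. These works certify pointwise tangency or barrier inequalities. It is known that a CBF need not admit a locally bounded feedback; see [7, Remark II.5] and the references there. We ask whether any input signal, open-loop or otherwise, keeps the state in the set.

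Without inputs, invariance of semialgebraic sets is decidable [8] and has a complete axiomatization [9]. For discrete-time linear systems with polytopic inputs, controlled invariance of a polytope given by inequalities is coNP-complete [10]. Undecidability is known for reachability of linear systems with nonconvex input sets [14] and for the *existence* of polyhedral invariants [15]. In our problem the candidate set is given, and to our knowledge the decidability of this problem has not been settled before.

Almost invariance was introduced for subspaces of linear systems by Willems [11]. The view of large inputs as instantaneous motions along the input directions comes from impulsive control [12], and sufficient viability conditions for impulsive systems appear in [13]. Our sufficiency proof adapts the Euler polygon argument of viability theory [4]. The use of periodic functions to define the integers goes back to Richardson [16], and Denef and Lipshitz [17] proved undecidability of local solvability for algebraic differential equations. Our reduction must work with trajectories of low regularity, and must also leave every other state of the set viable.

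## III. Preliminaries and Background

Semialgebraic sets are specified by formulas with rational coefficients. By Tarski's theorem, first-order sentences about such sets are decidable. A semialgebraic set has finitely many connected components, and these can be computed [19].

**Theorem 1 (Hardt [18, Thm. 9.3.2]).** *Let $\mathcal C\subseteq\mathbb R^{a}\times\mathbb R^p$ be semialgebraic. There are a finite semialgebraic partition $\{Y_i\}$ of $\mathbb R^a$, semialgebraic sets $Z_i$, and semialgebraic homeomorphisms $Y_i\times Z_i\to\mathcal C\cap(Y_i\times\mathbb R^p)$ that preserve the first coordinate.*

This holds over every real closed field, so the objects can be defined over the rationals when $\mathcal C$ is.

A set of integers is $\Pi^1_1$ if it is defined by one universal quantifier over the reals followed by an arithmetical condition. Every arithmetical set reduces to a $\Pi^1_1$-hard set. In particular, neither a $\Pi^1_1$-hard set nor its complement is recursively enumerable.

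**Theorem 2.** *(i) (Davis–Putnam–Robinson–Matiyasevich [20].) Every recursively enumerable subset of $\mathbb Z^a$ is the projection of the set of integer zeros of an integer polynomial.*

*(ii) (Kleene [21, Ch. 16].) There is a uniformly computable sequence of trees $T_e$ of finite words of positive integers such that $\{e: T_e\text{ has no infinite path}\}$ is $\Pi^1_1$-complete.*

Given a polynomial $P(\nu,\lambda,\xi)$, we call $\nu\in\mathbb R$ *solvable* if $P(\nu,\lambda,\xi)=0$ for some $\lambda\in\mathbb Z^{k-1}$ and $\xi\in\mathbb R$.

**Lemma 1.** *There is an integer polynomial $P_e(\nu,\lambda,\xi)$ in $(e,\nu,\lambda,\xi)$ such that the set of $e$ for which every $\nu$ is solvable is $\Pi^1_1$-complete. Every unsolvable $\nu$ lies in $(0,1)$.*

*Proof.* Consider the integer tuples $(e,p,p',q)$, with $q\ge1$ and $p\le p'$, for which $[p/q,p'/q]$ is one of the following:

- a single point;
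- an interval disjoint from $(0,1)$;
- the closure of the set of numbers in $(0,1)$ whose continued fraction begins with a given word outside $T_e$.

This set of tuples is recursively enumerable. For fixed $e$, the intervals cover every real number except the irrationals in $(0,1)$ whose continued fraction is a path of $T_e$. Let $Q(e,p,p',q,\lambda')$ represent the set as in Theorem 2(i), and take
$$P_e=Q^2+\big((q\nu-p)(p'-q\nu)-\xi^2\big)^2,\qquad \lambda=(p,p',q,\lambda').$$
Then $\nu$ is solvable exactly when it is covered. ∎

## IV. Problem Formulation: Verification of Invariance

We first state the problem and then derive the test for almost invariance.

### A. Problem Statement

We consider the system
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m, \tag{1}$$
where $f$ and $g$ are polynomial. Unless stated otherwise, an input is any locally integrable signal.

**Definition 1.** A state $x_0\in\mathcal C$ is *viable* if some input gives a solution from $x_0$ that lies in $\mathcal C$ for all $t\ge0$. The viable states form the *viability kernel*. The set $\mathcal C$ is *controlled invariant* if all of its states are viable.

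**Definition 2.** The set $\mathcal C$ is *almost invariant* if, for every $x_0\in\mathcal C$, $T>0$ and $\epsilon>0$, some input gives $\operatorname{dist}(x(t),\mathcal C)\le\epsilon$ on $[0,T]$.

**Problem 1.** Given (1) and a semialgebraic set $\mathcal C$, decide whether $\mathcal C$ is (i) controlled invariant, or (ii) almost invariant.

Part (i) is Problem 1(i) of [1] with the candidate set equal to the safe region. For $\mathcal C=\{b\ge0\}$, the test of [1, Prop. 1 and Thm. 4] is
$$b(x)=0,\quad L_gb(x)=0\quad\Longrightarrow\quad L_fb(x)\ge0. \tag{2}$$
The function $b$ satisfies the *CBF inequality* for a class-K function $\alpha$ if each $x\in\mathcal C$ has a $u$ with $L_fb(x)+L_gb(x)u\ge-\alpha(b(x))$. This implies (2).

### B. An Exact Test for Almost Invariance

In the rest of this section, we assume *constant input directions*: the image of $g(x)$ is a fixed subspace of dimension $p\ge1$. This includes every nonzero constant $g$. In suitable linear coordinates $x=(y,z)$, with $z\in\mathbb R^p$, we have
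$$\dot y=F(y,z),$$
and every Lipschitz curve $z(t)$ is produced by a locally bounded input.

Let $\mathcal C$ be compact. Its *fiber* over $y$ is $\mathcal C\cap(\{y\}\times\mathbb R^p)$. For a connected component $K$ of this fiber, let $T_K$ be the set of vectors $v$ for which there are $s_j\downarrow0$ and $(y_j,z_j)\in\mathcal C$ with
$$\operatorname{dist}\big((y_j,z_j),K\big)\to0,\qquad (y_j-y)/s_j\to v .$$
If $K$ contains an interior point of $\mathcal C$, then $T_K$ is the whole space.

**Theorem 3.** *Suppose that the input directions are constant and $\mathcal C$ is compact. Then $\mathcal C$ is almost invariant if and only if*
$$\operatorname{conv}F(K)\cap T_K\neq\emptyset\quad\text{for every component $K$ of every fiber.} \tag{3}$$
*If $\mathcal C$ is semialgebraic and $f,g$ have rational coefficients, then (3) is decidable.*

*Proof.* After changing $F$ outside the $1$-neighborhood of $\mathcal C$, we may assume that $|F|\le M$ and that $F$ is $L$-Lipschitz. Let $\eta\in(0,1)$.

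*Necessity.* Let $x_0=(y_0,z_0)\in K$. A component of a compact set has arbitrarily small neighborhoods that are relatively open and closed. Hence there is an open set $O\supseteq K$, within distance $\eta$ of $K$, whose boundary misses the fiber. By compactness, there is $\delta\in(0,1)$ such that no $(y,z)\in\partial O$ satisfies both $|y-y_0|\le\delta$ and $\operatorname{dist}((y,z),\mathcal C)\le\delta$.

Put $s=\min\{\eta,\delta/(M+1)\}$. Take a trajectory from $x_0$ that stays within $\min\{\delta,\eta s\}$ of $\mathcal C$ on $[0,s]$. It cannot meet $\partial O$, and so it stays in $O$. Therefore $(y(s)-y_0)/s$ is within $L\eta$ of some $v_\eta\in\operatorname{conv}F(K)$. A point $(y',z')\in\mathcal C$ nearest to $x(s)$ is within $2\eta$ of $K$ and satisfies
$$|y'-y_0-sv_\eta|\le(L+1)\eta s .$$
Any limit point of $v_\eta$ as $\eta\to0$ lies in the intersection (3).

*Sufficiency.* For $x=(y,z)\in\mathcal C$, let $K(x)$ be its component. By (3), we can choose $v(x)\in\operatorname{conv}F(K(x))$, $s(x)\in(0,\eta)$ and $x^+=(y^+,z^+)\in\mathcal C$ such that
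$$|y^+-y-s(x)v(x)|\le\eta s(x),\qquad \operatorname{dist}(x^+,K(x))\le\eta .$$
Cover $\mathcal C$ by finitely many open balls with centers $x$ and radii $\eta s(x)$.

We define reference points $\bar x_i=(\bar y_i,\bar z_i)\in\mathcal C$, with $\bar x_0$ the initial state and $t_0=0$. Given $\bar x_i$, let $x_i=(y_i,z_i)$ be the center of a ball that contains it. Set
$$s_i=s(x_i),\quad v_i=v(x_i),\quad \bar x_{i+1}=x_i^+,\quad t_{i+1}=t_i+s_i .$$
The cover is finite, so $t_i\to\infty$.

Write $v_i=\sum_l c_lF(y_i,z_{il})$ as a convex combination with $(y_i,z_{il})\in K(x_i)$. The open $2\eta$-neighborhood of $K(x_i)$ in $\{y_i\}\times\mathbb R^p$ is connected, and it contains $(y_i,\bar z_i)$ and $(y_i,\bar z_{i+1})$. On $[t_i,t_{i+1}]$, let $z(t)$ follow a polygonal path in this neighborhood from $\bar z_i$ to $\bar z_{i+1}$, resting at each $z_{il}$ for time $(1-\eta)c_ls_i$. Then
$$\Big|\int_{t_i}^{t_{i+1}}F(y_i,z(t))\,dt-s_iv_i\Big|\le2M\eta s_i .$$

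Let $y(t)$ be the resulting solution, and let $e_i=|y(t_i)-\bar y_i|$. On the $i$-th interval, $|y(t)-y_i|\le e_i+(\eta+M)s_i$. Hence
$$e_{i+1}\le(1+Ls_i)e_i+c\eta s_i,\qquad c=2+2M+L(1+M),$$
and so $e_i\le c\eta t_ie^{Lt_i}$. On the same interval, $\operatorname{dist}(x(t),\mathcal C)\le e_i+(M+3)\eta$. This bound tends to zero with $\eta$, uniformly on $[0,T]$.

*Decidability.* The statement that given formulas define a trivialization as in Theorem 1 is a first-order sentence. A trivialization can therefore be found by exhaustive search. Computing the components of the sets $Z_i$ then gives a formula for the relation "$x$ and $x'$ lie in the same component of a fiber." By Carathéodory's theorem, (3) is a first-order sentence in this relation, and Tarski's theorem applies. ∎

### C. Smooth Boundaries and Convex Obstacles

When $\mathcal C=\{b\ge0\}$, we call a component $K$ of a fiber *trapped* if $b\equiv0$ on $K$.

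**Theorem 4.** *Suppose that the input directions are constant. Let $\mathcal C=\{b\ge0\}$ be compact, where $b$ is a polynomial with $\nabla b\ne0$ on $\{b=0\}$. Then $\mathcal C$ is almost invariant if and only if every trapped component contains points $x,x'$ with*
$$\nabla b(x)^Tf(x')\ge0. \tag{4}$$

*Proof.* A component that is not trapped contains an interior point, and so it satisfies (3).

Let $K$ be a trapped component over $y$. The fiber has finitely many components, so $b(y,\cdot)\le0$ near $K$. Thus $\partial_zb=0$ and $\partial_yb\ne0$ on $K$, and (4) reads $\partial_yb(x)\cdot F(x')\ge0$.

If (4) holds, then for every $\eta>0$ the function $b$ strictly increases from $x$ in the direction $(F(x')+\eta\,\partial_yb(x),0)$. Hence $F(x')\in T_K$.

Conversely, let $v\in\operatorname{conv}F(K)\cap T_K$. Pass to a subsequence with $(y_j,z_j)\to x\in K$. For large $j$ we have $b(y_j,z_j)\ge0\ge b(y,z_j)$. Dividing the difference by $s_j$ gives $\partial_yb(x)\cdot v\ge0$. Since $v$ is a convex combination of values $F(x')$ with $x'\in K$, one of them satisfies (4). ∎

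Under the hypotheses of Theorem 4, the test (2) is thus sufficient for almost invariance, since one can take $x'=x$. The exact test is weaker in two respects: it ignores all components that are not trapped, and it allows $x'\ne x$.

The next result gives a version, for compact regions, of the convex obstacle statement in [1, Thm. 10].

**Proposition 1.** *Suppose that the input directions are constant and $\mathcal C_0$ is compact and almost invariant.*

*(i) Let $O_1,\dots,O_N$ be open convex sets whose closures are pairwise disjoint and lie in the interior of $\mathcal C_0$. Then $\mathcal C=\mathcal C_0\setminus\bigcup_iO_i$ is almost invariant.*

*(ii) If (1) is linear and controllable, then each state of $\mathcal C_0$ can be kept in any given neighborhood of $\mathcal C_0$ for all $t\ge0$.*

*Proof.* (i) Let $K$ be a component of a fiber of $\mathcal C$. Suppose that $K$ contains a point $x\in\partial O_i$. By convexity, one of two opposite rays from $x$ in an input direction misses $O_i$. Just after leaving $\overline O_i$, this ray is in the interior of $\mathcal C$, and so (3) holds for $K$. If $K$ meets no $\overline O_i$, then it is also a component of a fiber of $\mathcal C_0$, with the same set $T_K$.

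(ii) Apply Definition 2 on successive unit intervals with tolerance $\delta$, each time starting from a point of $\mathcal C_0$ nearest to the current state. On each interval, add the minimum-energy input that steers the initial mismatch to zero. By linearity, the state stays within $c\delta$ of $\mathcal C_0$, where $c$ depends only on the system. ∎

## V. Undecidability of Verification

This section shows that Theorem 3 cannot be extended to exact invariance or to state-dependent input directions.

### A. Controllable Linear Systems

Our construction has an apex from which infinitely many spiral tracks emerge. The frequencies of a track encode a tuple of numbers. A speed limit allows a trajectory to leave the apex with nonzero speed only along a track that encodes a solution of a polynomial equation. Away from the apex, the system can always brake to rest.

Fix an integer polynomial $P(\nu,\lambda,\xi)$ of degree at most $d$ in $(\lambda,\xi)$. For $m=(m_0,\dots,m_k)$, let
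$$\tilde P(\nu,m)=m_0^d\,P(\nu,m_1/m_0,\dots,m_k/m_0).$$
Consider a double integrator with position $(r,m,w)\in\mathbb R\times\mathbb R^{k+1}\times\mathbb C^{k+1}$, together with a single integrator $\nu$. The velocities $\dot r,\dot m,\dot w$ are state variables, and the inputs are the accelerations and $\dot\nu$. Define
$$A_1=m_0^2+r^8,\qquad A_2=|w_0-r^2|^2+r^8,\qquad D=r^{4d+4}A_1A_2,$$
$$N=r^2\tilde P(\nu,m)^2A_1A_2+r^{4d+10}A_2+r^{4d+6}A_1\sum_{j=1}^{k-1}|w_j-r^2|^2 .$$
Both $D$ and $N$ are sums of squares. We impose the following constraints, for $j=0,\dots,k$:
$$|m|^2=r^4,\qquad |w_j|^2=r^4, \tag{5}$$
$$r\dot m=2\dot rm,\qquad r^3\dot w_j=(2r^2+\mathrm i m_j)\dot rw_j, \tag{6}$$
$$|\dot m|^2+|\dot w|^2=(4k+9)r^2\dot r^2, \tag{7}$$
$$\dot r^2N\le D. \tag{8}$$

At $r=0$, these reduce to $m=w=\dot m=\dot w=0$. For $r\ne0$, put $\mu=m/r^2$ and $\zeta=w/r^2$. Then (5) says that $|\mu|=|\zeta_j|=1$, and (6) says that the velocity is tangent to a *track*, that is, a curve on which
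$$\mu=\text{const},\qquad \zeta_j=c_j|r|^{\mathrm i\mu_j}.$$
Equation (7) follows from (5) and (6) when $r\ne0$. Inequality (8) is the speed limit $\dot r^2\Psi\le1$, where
$$\Psi=\frac ND=\frac{\tilde P(\nu,\mu)^2}{r^2}+\frac{r^2}{\mu_0^2+r^4}+\frac{r^2\sum_{j=1}^{k-1}|\zeta_j-1|^2}{|\zeta_0-1|^2+r^4}. \tag{9}$$

We use two versions of the constraint set.

- The compact set $V_c$ is defined by (5)–(8) together with $r\ge0$, $0\le\dot r\le1-r$ and $|\nu|\le1$.
- The algebraic set $V_a$ involves one more single integrator $\sigma$. It is defined by (5)–(7) and $\dot r^2N+\sigma^2=D$.

**Lemma 2.** *If every $\nu$ is solvable, then every state of $V_c$, and every state of $V_a$, is viable with a bounded input.*

*Proof.* We hold $\nu$ constant and bring the system to rest in finite time. States with $\dot r=0$ are equilibria by (7).

*Case I: $r\ne0$ and $\dot r\ne0$.* Move along the track through the state, reducing $|\dot r|$ to zero at a constant rate $\Lambda$. The distance traveled is $O(1/\Lambda)$. Near the initial state, the speed limits $\Psi^{-1/2}$ and $1-r$ change at a rate that is bounded independently of $\Lambda$. For large $\Lambda$, the gap between $|\dot r|$ and each limit therefore does not decrease. This proves the claim for $V_c$.

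For $V_a$ with $\sigma\ne0$, the same motion works, since $\sigma=\pm\sqrt{D-\dot r^2N}$ stays away from zero and is smooth. If $\sigma=0$, first set $\sigma(t)=t$ for a short time and move along the track with $\dot r=\pm\sqrt{(D-t^2)/N}$. This is a smooth differential equation, because $D,N>0$, and it leads to a state with $\sigma\ne0$.

*Case II: $r=0$ and $\dot r=v\ne0$.* Let $P(\nu,\lambda,\xi)=0$ with $\lambda$ integer, and let $\mu$ be the unit vector along $(1,\lambda,\xi)$. For a short time, set
$$r=vt-t^2,\qquad m=r^2\mu,\qquad w_j=r^2|r|^{\mathrm i\mu_j}.$$
This motion has the required initial state and bounded acceleration. For $V_c$, it also satisfies $0\le\dot r\le1-r$.

For $1\le j<k$ we have $\zeta_j=\zeta_0^{\lambda_j}$, and so $|\zeta_j-1|\le|\lambda_j||\zeta_0-1|$. By (9), $\Psi=O(r^2)$. Thus $|\dot r|\sqrt N\le\frac12\sqrt D$ for small $t$, which gives (8).

The functions $\sqrt D$ and $\dot r\sqrt N$ are Lipschitz in $t$, because $D$ and $N$ are sums of squares. The map $(\alpha,\beta)\mapsto\sqrt{\alpha^2-\beta^2}$ is Lipschitz on $|\beta|\le\alpha/2$. Hence $\sigma=\sqrt{D-\dot r^2N}$ is Lipschitz as well. We are now in Case I. ∎

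The converse tolerates small violations of the constraints. Let $\ell=4d+21$.

**Lemma 3.** *Consider a trajectory with $r(0)=0$ and $\dot r(0)=1$. Suppose that, as $t\downarrow0$, (5) and (6) hold with errors $O(t^\ell)$ and $\dot r^2N\le D+O(t^\ell)$. Then $\nu(0)$ is solvable.*

*Proof.* The state is continuous, so $\dot r\to1$ and $r/t\to1$. From (5), $|\mu|\to1$ and $|\zeta_j|\to1$. From (6),
$$\dot\mu=O(t^{\ell-3}),\qquad \dot\zeta_j=\mathrm i\mu_j\zeta_j\dot r/r+O(t^{\ell-5}).$$
The first relation gives $\mu=\mu^*+O(t^{\ell-2})$ for a unit vector $\mu^*$. The derivative of $\zeta_jr^{-\mathrm i\mu_j^*}$ is then $O(t^{\ell-5})$, and so
$$\zeta_j=c_jr^{\mathrm i\mu_j^*}+O(t^{\ell-4}),\qquad |c_j|=1 .$$

Since $D\ge r^{4d+20}$, we have $\Psi\le2$ for small $t$. The first term of (9) gives $\tilde P(\nu(0),\mu^*)=0$. The second gives $\mu_0^2\ge r^2/2-r^4$, and hence $\mu_0^*\ne0$.

Let $t_l\downarrow0$ be the successive times at which $c_0r^{\mathrm i\mu_0^*}=1$. Consecutive values of $r(t_l)$ have ratio $e^{-2\pi/|\mu_0^*|}$. At these times, the third term of (9) gives $|\zeta_j-1|^2=O(r^2)$ for $1\le j<k$. Therefore $c_jr(t_l)^{\mathrm i\mu_j^*}\to1$. Taking the ratio of consecutive terms yields $e^{2\pi\mathrm i\mu_j^*/\mu_0^*}=1$.

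Thus $\lambda_j=\mu_j^*/\mu_0^*$ is an integer for $1\le j<k$, and $P(\nu(0),\lambda,\mu_k^*/\mu_0^*)=0$. ∎

**Theorem 5.** *For each of the following statements, there is a fixed controllable linear system, consisting of chains of integrators, for which it holds.*

*(a) Controlled invariance of $\{b\ge0\}$ is $\Pi^1_1$-hard. This is so even for integer polynomials $b$ of bounded degree that have no critical points and satisfy the CBF inequality for every $\alpha$.*

*(b) Controlled invariance of compact semialgebraic sets is $\Pi^1_1$-hard.*

*(c) Among compact semialgebraic sets with nonempty interior, no algorithm distinguishes those that are controlled invariant from those whose viability kernel has measure zero.*

*The statements hold whether inputs are required to be locally integrable, locally bounded, or bounded. In the last case, the problems in (a) and (b) are $\Pi^1_1$-complete.*

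*Proof.* In each reduction, the positive instances use bounded inputs, and the negative instances exclude all locally integrable inputs.

*Part (b).* Take $P=P_e$ from Lemma 1. If every $\nu$ is solvable, then $V_c$ is controlled invariant by Lemma 2. If some $\nu\in(0,1)$ is unsolvable, then the state of $V_c$ with this $\nu$, $r=0$ and $\dot r=1$ is not viable, by Lemma 3.

*Part (a).* Again take $P=P_e$. Let $\Phi$ be the sum of the squared absolute values of the defining equations of $V_a$. Add a chain of integrators $\dot y_0=y_1,\dots,\dot y_{\ell-1}=y_\ell$, with $\dot y_\ell$ an input, and two single integrators $\omega=(\omega_1,\omega_2)$. Define
$$q(\omega)=\omega_1^2+\pi(\omega)^2,\qquad \pi(\omega)=1+\omega_1+\omega_1^2\omega_2,$$
$$b=q(\omega)\,y_0-\sum_{i=1}^{\ell}y_i^2-\Phi .$$

The polynomial $q$ is positive and has no critical points. Indeed, $\partial q/\partial\omega_2=0$ forces $\omega_1=0$ or $\pi=0$, and then $\partial q/\partial\omega_1$ equals $2$ or $2\omega_1\ne0$, respectively. Since $\partial b/\partial y_0=q>0$, the polynomial $b$ has no critical points either.

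On $\mathcal C=\{b\ge0\}$ we have $y_0\ge0$. If $y_0>0$, then $\partial b/\partial\omega\ne0$, and the input can give $\dot b$ any value. If $y_0=0$, then all the squares in $b$ vanish, and $\dot b=qy_1=0$ for every input. Hence $b$ satisfies the CBF inequality for every $\alpha$.

We next show that every state of $\mathcal C$ with $y_0>0$ is viable. Choose a smooth positive function $y_0(t)$ that has the given initial derivatives and is constant for $t\ge1$. Bring the double integrator to rest at $t=1$, and hold $\nu$ and $\sigma$ constant. The function
$$R(t)=\Big(\sum_{i\ge1}y_i^2+\Phi\Big)\Big/y_0$$
is Lipschitz, with some constant $\Lambda$. It is constant for $t\ge1$, and $R(0)\le q(\omega(0))$.

From $\omega(0)$ there is a polygonal path along which $q$ increases to infinity with positive derivative. It first takes a short ascending step to a point where $\omega_1\pi\ne0$, and then changes $\omega_2$ so as to increase $|\pi|$. Traverse this path so that $q(\omega(t))=q(\omega(0))+\Lambda t$ on $[0,1]$, and then stop. The input is bounded, and $b=y_0(q-R)\ge0$ for all $t$.

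Suppose that every $\nu$ is solvable. A state of $\mathcal C$ with $y_0=0$ has all $y_i=0$, and its double integrator, $\nu$ and $\sigma$ components lie in $V_a$. It is viable by Lemma 2, with the chain and $\omega$ held fixed. Thus $\mathcal C$ is controlled invariant.

Suppose instead that some $\nu$ is unsolvable. Consider a trajectory in $\mathcal C$ that starts with this $\nu$ and with $y_0=0$, $r=0$ and $\dot r=1$. Near $t=0$, we have $q\le c$ for some constant $c$, and hence
$$y_\ell^2\le cy_0,\qquad \Phi\le cy_0 .$$
Let $Y(t)=\max_{[0,t]}y_0$. Integrating $y_\ell$ a total of $\ell$ times from zero initial data gives $Y(t)\le t^\ell\sqrt{cY(t)}$. Thus $Y(t)\le ct^{2\ell}$ and $\Phi\le c^2t^{2\ell}$. Each defining equation of $V_a$ therefore holds with error $O(t^\ell)$, which contradicts Lemma 3. Hence $\mathcal C$ is not controlled invariant.

*Part (c).* Let $P$ depend only on $\lambda$. By Theorem 2(i), it can range over a family of fixed degree, with a fixed number of variables, for which existence of an integer zero is undecidable.

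Write $W=(m,w)$. Let $U$ be the compact semialgebraic set of states with $-1\le r\le0$, $|\nu|\le1$ and
$$\dot r=1+\kappa r^2,\qquad W=r^3a+r^4a',\qquad \dot W=\dot r\,(3r^2a+4r^3a'),$$
for some $|\kappa|\le\frac12$ and $|a|,|a'|\le1$. For $r\neq0$, the parameters $(\kappa,a,a')$ correspond bijectively to $(\dot r,W,\dot W)$, and so $U$ has nonempty interior. Let $\mathcal C=U\cup V_c$.

Holding $\kappa,a,a'$ constant steers each state of $U$, within $U$ and with a bounded input, to a state with $r=0$ and $\dot r=1$. This state lies in $V_c$. If $P$ has an integer zero, then $\mathcal C$ is controlled invariant by Lemma 2.

Conversely, a trajectory in $\mathcal C$ satisfies $\dot r\ge\frac12$ while $r<0$. If it starts in $U$, it must reach $r=0$ with $\dot r=1$ and then continue in $V_c$. If $P$ has no integer zero, this is impossible by Lemma 3. The viability kernel is then contained in the null set $V_c$.

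*Upper bound.* By weak-* compactness, a state $x$ of a linear system is viable in a closed set with $|u|_\infty\le M$ if and only if the following holds. For all positive integers $T$ and $j$, some rational piecewise constant input bounded by $M$ keeps the state within $1/j$ of the set on $[0,T]$. This condition is arithmetical in $x$, and it remains so after quantifying over integers $M$. Requiring it for all $x\in\mathcal C$ gives a $\Pi^1_1$ condition. ∎

**Corollary 1.** *Suppose that an algorithm associates to each instance of Theorem 5(a) a sequence of SOS programs, and that feasibility of any one of them implies controlled invariance. Then there is a controlled invariant instance for which all the programs are infeasible. The same holds for programs that certify failure of invariance.*

*Proof.* Feasibility of each program is decidable by Tarski's theorem. A complete hierarchy would make a $\Pi^1_1$-hard set, or its complement, recursively enumerable. ∎

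The same argument applies to any class of finite certificates that can be checked by an algorithm.

### B. State-Dependent Input Fields

We now show that allowing a tolerance does not restore decidability once $g$ is linear in the state.

**Theorem 6.** *There are an integer $n$, a matrix $B$, and a computable sequence of polynomial drifts $f_e$ of bounded degree with the following properties. For the system $\dot x=f_e(x)+(Bx)u$, with $u\in\mathbb R$ and $\mathcal C=[-1,1]^n$, exactly one of the following holds.*

- *(S) $\mathcal C$ is almost invariant, and its interior is controlled invariant.*
- *(U) There is a nonempty open subset of $\mathcal C$ from which every trajectory leaves $[-2,2]^n$.*

*The set of $e$ for which (S) holds is not recursively enumerable.*

*Proof.* By Theorem 2(i), there is a family of integer polynomials $Q=Q_e$ in $k$ variables, of degree at most $d$, such that the set of $e$ for which $Q_e$ has no integer zero is not recursively enumerable. Let $\|Q\|$ be the sum of the absolute values of the coefficients. Put
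$$M=10+3d\|Q\|,\qquad \tilde Q(a)=a_0^d\,Q(a_1/a_0,\dots,a_k/a_0).$$

The state is $(s,z,\varphi,\eta,a)\in\mathbb R\times\mathbb C\times\mathbb R\times\mathbb R\times\mathbb R^{k+1}$, and the dynamics are
$$\dot s=(1+s)H,\qquad \dot z=\mathrm izu,\qquad \dot\varphi=\eta u,\qquad \dot\eta=0,\qquad \dot a=0 .$$
The polynomial $H$ is defined as follows, with $\delta=\eta^{d+2}/M$ and $\rho=\eta^2\delta/2$:
$$\Pi=\varphi^2\prod_{j=0}^k(\varphi-a_j)^2,$$
$$E=\delta^2(7\eta-a_0)(a_0-6\eta)-|z-\tfrac12|^2-\tilde Q(a)^2,$$
$$H=\eta^2\big[2(1-2|z|^2)\Pi+\rho^{2k+4}E\big].$$
For $\eta\ne0$, the input moves $(z,\varphi)$ freely along a helix on which $ze^{-\mathrm i\varphi/\eta}$ is constant. We call $\varphi=0,a_0,\dots,a_k$ the *checkpoints*.

*Case I: $Q(\lambda)=0$ for some $\lambda\in\mathbb Z^k$.* Take $\eta>0$ small enough that $a=2\pi\eta(1,\lambda)$ lies in the open cube. Consider the helix $z=\frac12e^{\mathrm i\varphi/\eta}$. On it, $\tilde Q=0$ and $H=\eta^2[\Pi+\rho^{2k+4}E]$. Also, $z=\frac12$ at every checkpoint.

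Within distance $\rho$ of a checkpoint, $|z-\frac12|\le\eta\delta/4$. Since $(7-2\pi)(2\pi-6)>1/5$, we have $E>0$ there. Elsewhere, $\Pi>\rho^{2k+4}$ and $E>-1$. Thus $H>0$ on the whole helix.

By compactness, $H$ has a positive lower bound on the parts $|\varphi|\le2$ of the helices through all nearby states. From such a state with $s>-1$, the quantity $1+s$ grows exponentially as long as $|\varphi|\le2$. Hence (U) holds.

*Case II: $Q$ has no integer zero.* We claim that, from any state of $\mathcal C$, the flow of $Bx$ (forward or backward) reaches $\{H\le0\}$ within $\mathcal C$. We also claim that it does so within the interior of $\mathcal C$ if it starts there.

If $\eta=0$, then $H=0$. If $|z|^2\ge\frac12$, then $E\le\frac1{400}-\frac1{25}<0$, and so $H\le0$. In the remaining case, $z$ can rotate freely inside the cube, and every checkpoint can be reached. Suppose, for a contradiction, that $H>0$ at all checkpoints.

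At a checkpoint $\Pi=0$, and so $E>0$. With $\gamma=|\eta\delta|/2\le1/20$, this gives
$$6<a_0/\eta<7,\qquad |\tilde Q(a)|<\gamma,\qquad |z-\tfrac12|<\gamma .$$
Comparing the values of $z$ at $\varphi=0$ and $\varphi=a_j$ shows that $|a_j/\eta-2\pi\lambda_j|\le7\gamma$ for some integer $\lambda_j$. It follows that $\lambda_0=1$ and, for $j\ge1$,
$$|\lambda_j|\le\frac1{|\eta|},\qquad \Big|\frac{a_j}{a_0}\Big|\le\frac1{|\eta|},\qquad \Big|\frac{a_j}{a_0}-\lambda_j\Big|\le\frac{3\gamma}{|\eta|}.$$
On $[-1/|\eta|,1/|\eta|]^k$, the polynomial $Q$ has Lipschitz constant at most $d\|Q\||\eta|^{-d}$ in the maximum norm. Therefore
$$|Q(\lambda_1,\dots,\lambda_k)|\le\gamma|\eta|^{-d}+3d\|Q\|\gamma|\eta|^{-d-1}\le\frac{1+3d\|Q\|}{2M}<1 .$$
The left side is an integer, so it is zero. This contradiction proves the claim.

A large constant input performs the motion to $\{H\le0\}$ in an arbitrarily short time $\tau$, during which $1+s$ changes by a factor $e^{O(\tau)}$. Afterwards we set $u=0$. Then $1+s$ is nonincreasing and keeps its sign, and the other states are constant. Hence (S) holds. ∎

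## VI. Examples

We give two examples that compare the test (2) with the results above.

First, consider the planar double integrator $\dot y=-z$, $\dot z=u$, with $y,z\in\mathbb R^2$, and
$$b=y^Tz-(|z|^2-1)^2-|y|^2 .$$
The set $\{b\ge0\}$ is compact. The critical values of $b$ are $-1$ and $17/64$, so Theorem 4 applies.

The fiber over $y=0$ is the circle $|z|=1$, and it is trapped. On it, $L_gb=0$ and $L_fb=-1$, so (2) fails at every point. However, the pair $x=(0,z)$, $x'=(0,-z)$ satisfies (4).

A point of any other trapped component is a local maximum of $b(y,\cdot)$ with $y\ne0$. It therefore satisfies $y=4az$, where $a=|z|^2-1>0$. The equation $b=0$ becomes $16a^2+13a=4$, so $a>1/8$ and $L_fb=(8a-1)|z|^2>0$.

The set is thus almost invariant. By Proposition 1(ii), each of its states can be kept arbitrarily close to it for all time. This example shows that (4) cannot be restricted to $x'=x$.

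Second, consider $\dot x_1=1$, $\dot x_2=x_2u$, with $b=x_2-x_1^3$. The only boundary point with $L_gb=0$ is the origin, where $L_fb=0$. Hence (2) holds. From the interior state $(-1,0)$, however, every input gives $x_2\equiv0$ and $b=(1-t)^3$. With a state-dependent input field, the test (2) therefore does not imply even almost invariance.

## VII. Conclusions and Future Work

This paper studied the verification of a given safe set when the inputs are unconstrained. Exact controlled invariance is undecidable for controllable linear systems and has no complete system of certificates, even among sets that satisfy the CBF inequality. For compact semialgebraic sets and constant input directions, almost invariance is decidable through a tangency condition on the components of the fibers. It becomes undecidable for a single input field that is linear in the state.

Three questions remain open. The sets in Theorem 5 are either compact or smooth, and we do not know whether the result holds for sets with both properties. Theorem 3 does not cover unbounded sets, where the directly actuated states can become arbitrarily large. Finally, our decision procedure relies on quantifier elimination, and its complexity has not been determined.
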